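\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,xspace}
\usepackage[round]{natbib}

\newcommand{\ExpTime}{\textsc{ExpTime}\xspace}
\newcommand{\NExpTime}{\textsc{NExpTime}\xspace}
\newcommand{\AGEL}{\mathrm{AGEL}}
\newcommand{\Sem}[1]{\llbracket #1\rrbracket}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\LA}{\mathcal{L}_{\mathsf{Ag}}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\main}{\mathsf{m}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\poly}{\operatorname{poly}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

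\title{Common Knowledge of Groups Described by Their Knowledge:\\
A Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abstract-group epistemic logic (AGEL) has common knowledge operators for
groups described in a separate agent logic. Humml and Schr\"oder proved it
\ExpTime-complete for agent logics between propositional logic and the full
hybrid $\mu$-calculus. They left open how to add public announcements and
groups described by what their members know. We add both, over the same
agent logics, and determine the complexity for every choice of
\emph{attitudes}, i.e.\ Boolean conditions on what a single agent knows. An
attitude may define a rigid group (the agents who have it at every world) or
be ascribed to all members of a group. Satisfiability is \ExpTime-complete if
every admitted attitude is preserved when the agent learns which world is
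actual, and \NExpTime-complete otherwise. We also lower the bound on the
number of worlds from doubly to singly exponential. For agent logics without
nominals, we completely axiomatize the announcement-free extension of AGEL by
groups defined through `knowing whether'.
\end{abstract}

\section{Introduction}

Common knowledge is always the common knowledge of some group, and in
ordinary discourse this group is usually given by a description. Some
descriptions, such as `the lawyers', concern only the agents. Others, such as
`the people who are informed about the merger', concern their knowledge. The
two kinds can be nested, as in `the lawyers of the people who are informed
about the merger'. Groups of the second kind also react to communication:
once the merger is announced, everybody is informed about it.

\citet{HS23} cover descriptions of the first kind by their
\emph{abstract-group epistemic logic} (AGEL), in which $C_\psi\phi$ expresses
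common knowledge of $\phi$ among the agents satisfying a formula $\psi$ of an
\emph{agent logic}. Their main result is that AGEL is \ExpTime-complete when
the agent logic is a fragment of the full $\mu$-calculus, and they observe
that nominals may be added. Under a further condition, the filtered model
property, they obtain a complete axiomatization and models of doubly
exponential size. For descriptions of the second kind they propose an
operator $I$, where $I\phi$ holds of the agents who know at every world
whether $\phi$. They leave its analysis open (their Remark~4), as well as the
addition of public announcements.

In this paper we settle the complexity of both extensions, as part of a
classification. An \emph{attitude} is a Boolean condition on what one agent
knows, such as knowing whether $\phi$, or not knowing $\phi$. We use attitudes
in two ways: to describe the group of agents who have the attitude at every
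world, and to say that all members of a group have it at the current world.
Both constructs may be nested freely with the operators of the agent logic,
with common knowledge, and with announcements. Call an attitude \emph{stable}
if an agent who has it would keep it on learning which world is actual, the
truth values of its arguments being held fixed. For every agent logic between
propositional logic and the full hybrid $\mu$-calculus, we prove the
following.
\begin{itemize}
\item Satisfiability is \ExpTime-complete if all admitted attitudes are
  stable, and \NExpTime-complete if at least one is not
  (Corollary~\ref{cor:main}). Thus $I$, `everybody knows' and announcements
  can together be added to AGEL at no cost in complexity, whereas `somebody
  knows' alone makes it \NExpTime-complete.
\item A satisfiable formula of length $n$ with $h$ nominals has a model with
  $2^{O(n(h+1))}$ worlds. For $h=0$ this is optimal up to the constant in
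  the exponent, already for AGEL (Theorem~\ref{thm:bounded}).
\item If the agent logic has no nominals, then the extension of AGEL by $I$
  alone is completely axiomatized using one axiom and one rule for $I$. The
  filtered model property is not needed (Theorem~\ref{thm:complete}).
\end{itemize}
The dichotomy has a simple source. Every agent needs an information cell at
every world, and this constrains all pairs of an agent type and a world type.
For stable attitudes, singleton cells meet the constraint for all unnamed
agents, and we can eliminate both kinds of types simultaneously. Any unstable
attitude lets the constraint express a tiling problem.

\subsubsection*{Related Work}

Apart from \citet{HS23}, the closest work is that of \citet{HalpernShore04}.
They give complete axiomatizations and exponential-time procedures for
`everybody knows' and common knowledge over infinitely many agents. Their
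groups are fixed sets accessed through oracles, and they do not consider
announcements. \citet{GroveHalpern93} study non-rigid group names with
`everybody knows' and `somebody knows'. \citet{BCR21} add common and
distributed knowledge to that setting, and \citet{BilkovaSedlar23} develop an
algebraic semantics for structured names. Our groups are rigid, and our
\NExpTime lower bound relies on this. Term-modal logic quantifies over agents
explicitly; its decidable two-variable fragment \citep{PR19} has no common
knowledge operator.

For a finite set of agents, \citet{Lutz06} shows that announcements do not
raise the complexity of common knowledge logic. We follow his idea of
treating each subformula once, in the context of the announcements preceding
it, and we use relativized common knowledge \citep{BEK06}. Type elimination
is due to \citet{Pratt79}, and quasimodels are a standard tool for
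many-dimensional modal logics \citep{GKWZ03}. On the agent side we use the
automata of \citet{Vardi98} and, like \citet{SattlerVardi01}, guess the
behaviour of nominals in advance. Constraints on all pairs of types are also
the source of \NExpTime-hardness in Boolean modal logic \citep{LutzSattler01}.

\section{Abstract Groups with Attitudes}

\paragraph*{Syntax}
The \emph{full hybrid $\mu$-calculus} is the modal $\mu$-calculus with
converse programs and nominals. Throughout, the \emph{agent logic} $\LA$ is a
set of its closed formulae that contains the \emph{agent atoms} and is closed
under Boolean connectives and renaming of atoms. Examples are propositional
logic, $\mathcal{ALC}$, $\mathcal{ALCO}$ and the whole calculus.

\begin{definition}
An \emph{attitude} $\alpha(s_1,\dots,s_k)$ is a Boolean combination of
expressions $K\beta$, where $\beta$ is a propositional formula over
$s_1,\dots,s_k$. It is evaluated on nonempty sets $S\subseteq\{0,1\}^k$, with
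$S\models K\beta$ iff all $v\in S$ satisfy $\beta$. The attitude is
\emph{stable} if $S\models\alpha$ and $v\in S$ imply $\{v\}\models\alpha$.
\end{definition}

Let $\Lambda$ and $\Theta$ be sets of attitudes. The \emph{(world) formulae}
$\phi,\chi$ and the \emph{agent formulae} $\psi$ of $\AGEL(\Lambda,\Theta)$
are defined by simultaneous recursion. World formulae are given by
\[
\phi,\chi::=\bot\mid p\mid\neg\phi\mid\phi\land\chi\mid C_\psi\phi\mid
[!\chi]\phi\mid A_\psi\,\alpha(\phi_1,\dots,\phi_k)\qquad(\alpha\in\Theta),
\]
where $p$ is a world atom. An agent formula arises from a formula of $\LA$ by
replacing zero or more agent atoms with \emph{descriptors}
$G\,\alpha(\phi_1,\dots,\phi_k)$, where $\alpha\in\Lambda$. We put
$P_\psi\phi=\neg C_\psi\neg\phi$. AGEL is the announcement-free part of
$\AGEL(\emptyset,\emptyset)$.

In the \emph{length} of a formula, atoms count as one symbol, and
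$\alpha(\vec\phi)$ is written as $\alpha$ followed by its list of arguments.
The sets $\Lambda,\Theta$ may be infinite; inputs are assumed to be well
formed.

\paragraph*{Semantics}
An \emph{agent model} $\A$ is a Kripke structure on a nonempty set $\Ag$ of
agents in which each nominal holds of exactly one agent. As for AGEL, a
\emph{model} $\M=(X,\A,V,\sim)$ adds a nonempty set $X$ of worlds, a
valuation $V$ of the world atoms, and an equivalence relation $\sim_a$ on $X$
for each $a\in\Ag$. We write $[x]_a$ for the $\sim_a$-class of $x$. For
nonempty $D\subseteq X$, the model $\M|D$ restricts $V$ and $\sim$ to $D$ and
keeps $\A$.

A \emph{condition} $\kappa$ is a Boolean combination of expressions $K\phi$.
Each $\alpha(\vec\phi)$ is read as a condition by substitution. Conditions
are evaluated on nonempty sets $Y$ of worlds, with $Y\models K\phi$ iff $Y$
is contained in the extension $\Sem{\phi}_\M$ of $\phi$. We put
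\[
\Sem{G\kappa}_\M=\{a\in\Ag\mid [x]_a\models\kappa\text{ for all }x\in X\}.
\]
The extension $\Sem{\psi}_\M$ of an agent formula is computed in $\A$,
treating descriptors as atoms with these extensions. A \emph{$\psi$-path} is
a sequence $x_0\sim_{a_1}x_1\sim_{a_2}\dots\sim_{a_r}x_r$ with $r\ge0$ and
all $a_i\in\Sem{\psi}_\M$. Besides the usual propositional clauses, we have
\begin{align*}
\M,x&\models C_\psi\phi &&\text{iff every $\psi$-path from $x$ ends in }
  \Sem{\phi}_\M,\\
\M,x&\models A_\psi\kappa &&\text{iff $[x]_a\models\kappa$ for all }
  a\in\Sem{\psi}_\M,\\
\M,x&\models[!\chi]\phi &&\text{iff $\M,x\models\chi$ implies }
  \M|\Sem{\chi}_\M,\,x\models\phi.
\end{align*}
So groups are rigid within a model, but descriptors are evaluated afresh
after an announcement. Satisfiability and validity are defined as usual.

\begin{example}
Attitudes built from expressions $K\beta$ by $\land$ and $\lor$ are stable.
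This covers the operator $I\phi=G(K\phi\lor K\neg\phi)$ of Humml and
Schr\"oder. With $\mathcal{ALC}$ as the agent logic, the nested description
from the introduction becomes $\exists\mathsf{lawyerOf}.\,I\,\mathsf{merger}$.
The effect of announcements on such groups is visible in the valid formula
$[!p](C_{Ip}\phi\leftrightarrow C_\top\phi)$. Stable attitudes also give
`everybody knows', $A_\psi K\phi$, and background theories, since
$A_{\neg\psi}K\bot$ says that all agents satisfy $\psi$. A stable attitude
need not be monotone: $(Ks_1\lor K\neg s_1)\to(Ks_2\lor K\neg s_2)$ is stable
because it holds on all singletons.

The attitudes $\neg Ks$ and $Ks_1\to Ks_2$ are unstable. The first yields
`somebody knows', $\neg A_\psi\neg K\phi$. The second yields `whoever knows
$\phi$ also knows $\chi$', $A_\top(K\phi\to K\chi)$.
\end{example}

\section{Complexity}

\subsection{Lower Bound: Reduction from Tiling}

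\begin{theorem}[Lower complexity bound]\label{thm:lower}
If $\Lambda\cup\Theta$ contains an unstable attitude, then satisfiability in
$\AGEL(\Lambda,\Theta)$ is \NExpTime-hard, even for announcement-free
formulae and propositional agent logic.
\end{theorem}

\begin{proof}
Consider the following problem. Given $1\le d\le l$ in unary and a
propositional formula $\eta$ in $2l$ variables, is there a set
$Z\subseteq\{0,1\}^l$ such that
\begin{enumerate}
\item[(a)] every word in $\{0,1\}^d$ is a prefix of some $z\in Z$, and
\item[(b)] $\eta(z,z')$ holds for all $z,z'\in Z$?
\end{enumerate}
Tiling a $2^m\times2^m$ torus with a prescribed initial segment of length $m$
is \NExpTime-hard \citep[Section~6.1]{BGG97}, and it reduces to this problem.
Indeed, let $z$ code a position, in $d=2m$ bits, followed by a tile. Let
$\eta(z,z')$ say that $z$ carries a tile permitted at its position, that equal
positions carry equal tiles, and that adjacent positions carry matching
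tiles.

Fix an unstable $\alpha\in\Lambda\cup\Theta$, and fix $v\in S$ with
$S\models\alpha$ and $\{v\}\not\models\alpha$. We use world atoms $\main$,
$s_1,\dots,s_k$, $p_1,\dots,p_l$, $r_1,\dots,r_l$ and agent atoms $t$,
$f_1,\dots,f_d$, $q_1,\dots,q_l$. We write $s(x),p(x),r(x),q(a)$ for the bit
vectors they define, and call worlds satisfying $\main$ \emph{main}. For an
atom $u$, put $u^1=u$ and $u^0=\neg u$. If $\alpha\in\Lambda$, let
$\gamma=t\land G\alpha(\vec s)$ and $\xi=\top$. Otherwise let $\gamma=t$ and
$\xi=A_t\,\alpha(\vec s)$. Put
$e=\neg\main\land\bigwedge_j(p_j\leftrightarrow r_j)$. Let $\theta$ be the
conjunction of the following formulae, for $b\in\{0,1\}$, $i\le d$ and
$j\le l$:
\begin{align}
&\main\to\xi\land s_1^{v_1}\land\dots\land s_k^{v_k}\label{h1}\\
&\main\to P_{f_i}(\main\land p_i^b)\label{h2}\\
&p_j^b\to C_{f_i}p_j^b\qquad\text{if $j\le d$ and $j\ne i$}\label{h3}\\
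&p_j^b\to C_\gamma p_j^b\label{h4}\\
&\main\to P_\gamma e\label{h5}\\
&e\land r_j^b\to C_{\gamma\land q_j^{1-b}}\,e\label{h6}\\
&\main\to C_{\gamma\land q_j^b}(\main\lor r_j^b)\label{h7}\\
&\neg\main\to\eta(\vec p,\vec r).\label{h8}
\end{align}
We show that $\main\land C_\top\theta$ is satisfiable iff a set $Z$ with (a)
and (b) exists.

Suppose that the formula holds at some world. Let $X_0$ be the set of worlds
reachable from there by $\top$-paths, and put
$Z=\{p(x)\mid x\in X_0\text{ main}\}$. By \eqref{h2} and \eqref{h3}, the set
of $d$-bit prefixes of members of $Z$ is closed under flipping one bit. This
gives (a).

For (b), let $x,x'\in X_0$ be main. By \eqref{h5}, some $\gamma$-path from
$x'$ reaches an $e$-world. Let $y$ be the first $e$-world on it. Since $x'$
does not satisfy $e$, some $\gamma$-agent $a$ relates $y$ to a world
falsifying $e$. Hence $q(a)=r(y)$ by \eqref{h6}. Moreover
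$r(y)=p(y)=p(x')$ by the definition of $e$ and \eqref{h4}. Now consider the
same agent at $x$. We have $[x]_a\models\alpha(\vec s)$, by the choice of
$\gamma$ and $\xi$. All main worlds in $X_0$ have $s$-value $v$, and
$\{v\}\not\models\alpha$, so $[x]_a$ contains a world $y'$ that is not main.
Then $p(y')=p(x)$ by \eqref{h4}, and $r(y')=q(a)=p(x')$ by \eqref{h7}. So
\eqref{h8} yields $\eta(p(x),p(x'))$.

Conversely, let $Z$ satisfy (a) and (b). Passing to a subset, we assume that
each $d$-bit prefix occurs exactly once. The main worlds are the $z\in Z$,
with $p(z)=r(z)=z$ and $s(z)=v$. For $z,z'\in Z$ we add a \emph{block}
$Y_{z,z'}=\{(z,z',w)\mid w\in S\}$ of worlds that are not main, where
$(z,z',w)$ has $p$-value $z$, $r$-value $z'$ and $s$-value $w$. There are two
kinds of agents.
\begin{itemize}
\item For $z'\in Z$, the agent $a_{z'}$ satisfies $t$ and no $f_i$, and has
  $q$-value $z'$. Its classes are the sets $\{z\}\cup Y_{z,z'}$ and the
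  blocks $Y_{z,z''}$ with $z''\ne z'$.
\item For $i\le d$, the agent $c_i$ satisfies only $f_i$. It pairs up the
  main worlds whose prefixes differ exactly in bit $i$, and its other classes
  are singletons.
\end{itemize}
On every class of $a_{z'}$ the set of $s$-values is $S$. So $\gamma$ defines
exactly the agents $a_{z'}$, and \eqref{h1} holds. The agents $c_i$ give
\eqref{h2} and \eqref{h3}. The agents $a_{z'}$ preserve $p$-values, giving
\eqref{h4}. The $e$-worlds are those in the blocks $Y_{z,z}$. Such a block is
joined to $z$ by $a_z$ and is a class of every other $\gamma$-agent, giving
\eqref{h5} and \eqref{h6}. The $(\gamma\land q_j^b)$-paths from $z$ visit
only $z$ and blocks $Y_{z,z'}$ with $z'_j=b$, giving \eqref{h7}. Finally,
\eqref{h8} follows from (b).
\end{proof}

\subsection{Upper Bound: Joint Elimination of Agent and World Types}

We first remove announcements. \emph{Static} formulae have no announcements,
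but may use $G\kappa$ and $A_\psi\kappa$ for arbitrary conditions $\kappa$.
In place of $C_\psi\phi$ they use relativized common knowledge
$C^\delta_\psi\phi$, which holds at $x$ iff every $\psi$-path from $x$ that
consists entirely of $\delta$-worlds ends in a $\phi$-world. In particular,
$C^\delta_\psi\phi$ holds wherever $\delta$ fails.

For a static formula $\rho$, let $\Sigma$ be the set of all world formulae
occurring in $\rho$, including those inside superscripts, conditions and
descriptors. Let $\Psi$ consist of all indices $\psi$ of operators
$C^\delta_\psi$ and $A_\psi$, all descriptors, and all nominals occurring in
$\rho$ at any depth.

\begin{lemma}\label{lem:static}
From a formula of length $n$ one can compute in polynomial time an equivalent
static formula $\rho$, represented with shared subformulae and having the
same nominals, such that $|\Sigma|=O(n)$ and $\Psi$ has total length $O(n)$
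when descriptors count as atoms. If all attitudes in the input are stable,
then every $\kappa$ occurring in $\rho$ as $G\kappa$ or $A_\psi\kappa$
satisfies, in every model,
\begin{equation}\label{eq:stable}
Y\models\kappa\text{ and }y\in Y\quad\text{imply}\quad\{y\}\models\kappa.
\end{equation}
\end{lemma}

The proof, given in the appendix, relativizes each subformula to the
announcements in whose scope it lies. We fix $n,\rho,\Sigma,\Psi$ as in the
lemma, and let $O$ be the set of nominals in $\rho$.

An \emph{agent type} is a subset $\tau\subseteq\Psi$. It is \emph{named} if
it contains a nominal. An \emph{expanded agent model} is an agent model that
also interprets the descriptors in $\Psi$, arbitrarily, as atoms. Each agent
$a$ then has a type $\tau_a=\{\psi\in\Psi\mid a\models\psi\}$, and the set of
these types is the \emph{spectrum} of the model. Without nominals, spectra
are closed under unions. With nominals this fails, but it can be recovered by
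sorting spectra into exponentially many families. The next lemma is all that
the upper bounds require of the agent logic.

\begin{lemma}[Spectra]\label{lem:spectra}
One can list in time $2^{\poly(n)}$ a set of \emph{modes} $g$, each
determining a family $\F_g$ of nonempty sets of agent types, such that the
following hold.
\begin{enumerate}
\item[(A1)] Every spectrum belongs to some $\F_g$.
\item[(A2)] Every $T\in\F_g$ is the spectrum of an expanded agent model that
  has infinitely many agents of each unnamed type in $T$.
\item[(A3)] $\F_g$ is closed under binary unions, and all its members contain
  the same named types.
\item[(A4)] Given $g$ and a set $T$ of agent types, one can compute
  $\core_g(T)=\bigcup\{T'\in\F_g\mid T'\subseteq T\}$ in time $2^{\poly(n)}$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. Note that $T$ can be exponentially large, so
(A4) does not follow by writing $T$ as a disjunction and calling a
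satisfiability test. Instead we let $T$ restrict the alphabet of a tree
automaton, which leaves the number of states unchanged.

We turn to the worlds. For $B\subseteq\Sigma$, we write $B\models\kappa$ if
$\kappa$ is true when each $K\phi$ is read as `$\phi\in B$'. A \emph{world
type} $\Gamma$ consists of a set $\Gamma^\circ\subseteq\Sigma$ and of sets
$\Gamma(o)\subseteq\Sigma$ for $o\in O$. We require that membership in
$\Gamma^\circ$ respects the Boolean connectives, and that
$C^\delta_\psi\phi,\delta\in\Gamma^\circ$ implies $\phi\in\Gamma^\circ$.
Intuitively, $\Gamma^\circ$ records what is true and $\Gamma(o)$ what the
agent $o$ knows. We write $\phi\in\Gamma$ for $\phi\in\Gamma^\circ$.

\begin{definition}[Cells]
Let $\tau$ be an agent type and $B\subseteq\Sigma$. A world type $\Gamma$
\emph{fits} $(\tau,B)$ if
\begin{enumerate}
\item[(F1)] $B\subseteq\Gamma^\circ$, and $B=\Gamma(o)$ for each nominal
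  $o\in\tau$;
\item[(F2)] $B\models\kappa$ whenever $G\kappa\in\tau$, and whenever
  $A_\psi\kappa\in\Gamma$ with $\psi\in\tau$;
\item[(F3)] $C^\delta_\psi\phi\in B$ whenever
  $C^\delta_\psi\phi,\delta\in\Gamma$ and $\psi\in\tau$.
\end{enumerate}
Let $T$ and $W$ be sets of agent types and world types, respectively, and let
$W[\tau,B]$ be the set of $\Gamma\in W$ that fit $(\tau,B)$. We call
$(\tau,B)$ a \emph{cell} of $(T,W)$ if $\tau\in T$, $W[\tau,B]\ne\emptyset$
and $B=\bigcap\{\Gamma^\circ\mid\Gamma\in W[\tau,B]\}$. The members of
$W[\tau,B]$ are then said to \emph{lie in} the cell.
\end{definition}

By (F1), the intersection always contains $B$. Consequently, \emph{cells
remain cells when $T$ and $W$ are enlarged}.

\begin{definition}[Quasimodels]
The pair $(T,W)$ is a \emph{quasimodel} if $T\in\F_g$ for some mode $g$, some
$\Gamma\in W$ contains $\rho$, and the following hold for all $\tau\in T$ and
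$\Gamma\in W$.
\begin{enumerate}
\item[(Q1)] If $G\kappa\in\Psi\setminus\tau$, then there is a cell $(\tau,B)$
  with $B\not\models\kappa$.
\item[(Q2)] If $A_\psi\kappa\in\Sigma\setminus\Gamma^\circ$, then $\Gamma$
  lies in a cell $(\tau',B)$ with $\psi\in\tau'$ and $B\not\models\kappa$.
\item[(Q3)] If $C^\delta_\psi\phi\in\Sigma\setminus\Gamma^\circ$, then there
  are $\Gamma=\Gamma_0,\dots,\Gamma_r\in W$, $r\ge0$, all containing
  $\delta$, such that $\phi\notin\Gamma_r$ and any two consecutive types lie
  in a common cell $(\tau',B)$ with $\psi\in\tau'$.
\item[(Q4)] $\Gamma$ lies in some cell $(\tau,B)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:quasi}
If $\rho$ is satisfiable, then a quasimodel exists. If a quasimodel exists,
then $\rho$ has a model with at most $2^{|\Sigma|(|O|+2)}$ worlds.
\end{lemma}

\begin{proof}
Let $\rho$ hold somewhere in $\M$. Expand $\A$ by the extensions of the
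descriptors in $\M$, and let $T$ be its spectrum. By (A1), $T$ belongs to
some $\F_g$. Put $B(a,x)=\{\phi\in\Sigma\mid[x]_a\subseteq\Sem{\phi}_\M\}$,
so that $B(a,x)\models\kappa$ iff $[x]_a\models\kappa$. Define $\Gamma_x$ by
$\Gamma_x^\circ=\{\phi\in\Sigma\mid\M,x\models\phi\}$ and
$\Gamma_x(o)=B(a_o,x)$, where $a_o$ is the agent named $o$. Let
$W=\{\Gamma_x\mid x\in X\}$.

The type $\Gamma_x$ fits $(\tau_a,B(a,x))$. Conditions (F1) and (F2) are
immediate. For (F3), let $x$ satisfy $\delta$ and $C^\delta_\psi\phi$, let
$a$ satisfy $\psi$, and let $y\sim_a x$. Every $\psi$-path of $\delta$-worlds
from $y$ can be prefixed with $x$, so $y$ satisfies $C^\delta_\psi\phi$.
Since $B(a,y)=B(a,x)$ for $y\in[x]_a$, all $\Gamma_y$ with $y\in[x]_a$ fit
$(\tau_a,B(a,x))$, and the sets $\Gamma_y^\circ$ intersect to $B(a,x)$. So
this pair is a cell in which all these $\Gamma_y$ lie. This proves (Q4).
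Conditions (Q1)--(Q3) follow by taking the cells and types of the witnesses
in $\M$. We call $(T,W)$ \emph{the quasimodel of $\M$}.

Conversely, let $(T,W)$ be a quasimodel. Take an expanded agent model with
spectrum $T$ as in (A2), and let $\A$ be its reduct without descriptors. Put
$m=2^{|\Sigma|}$ and $X=W\times\mathbb{Z}_m$. A world $x=(\Gamma,i)$ has
\emph{type} $\Gamma_x=\Gamma$ and satisfies the atoms in $\Gamma$. By (Q4),
we can choose for all $\tau\in T$ and $\Gamma\in W$ a surjection
\[
f_{\tau,\Gamma}\colon\mathbb{Z}_m\to
\{B\mid(\tau,B)\text{ is a cell in which $\Gamma$ lies}\}.
\]
Give each agent $a$ an offset $u_a\in\mathbb{Z}_m$, such that all offsets
occur among the agents of each unnamed type in $T$. Put
\[
B(a,(\Gamma,i))=f_{\tau_a,\Gamma}(i+u_a),\qquad
x\sim_a y\ \text{ iff }\ B(a,x)=B(a,y).
\]
This defines a model $\M$ of the required size, with two properties.
\begin{enumerate}
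\item[(i)] For each agent $a$ and each cell $(\tau_a,B)$, the set
  $\{x\mid B(a,x)=B\}$ is a $\sim_a$-class whose set of types is exactly
  $W[\tau_a,B]$. Every $\sim_a$-class has this form.
\item[(ii)] If $\Gamma_x$ lies in a cell $(\tau,B)$, then $B(a,x)=B$ for some
  agent $a$ of type $\tau$.
\end{enumerate}
Property (i) holds by surjectivity. For unnamed $\tau$, property (ii) holds
by the choice of offsets. If $\tau$ contains a nominal $o$, it holds because,
by (F1), $f_{\tau,\Gamma_x}$ is constant with value $\Gamma_x(o)=B$.

We show by simultaneous induction on $\phi\in\Sigma$ and $\psi\in\Psi$ that
\[
\M,x\models\phi\ \text{ iff }\ \phi\in\Gamma_x,\qquad
a\in\Sem{\psi}_\M\ \text{ iff }\ \psi\in\tau_a.
\]
The propositional cases are clear. An agent formula that is not a descriptor
inherits the claim from the descriptors in it. If the claim holds for all
$\phi$ such that $K\phi$ is a Boolean constituent of $\kappa$, then (i) and
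the definition of cells give
\[
[x]_a\models\kappa\quad\text{iff}\quad B(a,x)\models\kappa.
\]
So the case of $G\kappa$ follows from (F2) if $G\kappa\in\tau_a$, and from
(Q1) and (i) otherwise. Likewise, the case of $A_\psi\kappa$ follows from
(F2) if $A_\psi\kappa\in\Gamma_x$, and from (Q2) and (ii) otherwise.

If $C^\delta_\psi\phi\in\Gamma_x$, then (F3) and (F1) propagate this formula
along every $\psi$-path of $\delta$-worlds from $x$. The last type on the
path therefore contains $\phi$. If $C^\delta_\psi\phi\notin\Gamma_x$, take a
sequence as in (Q3). Starting at $x$, we lift it step by step, using (ii) to
find the agent and (i) to find the next world. The result is a $\psi$-path of
$\delta$-worlds that ends outside $\Sem{\phi}_\M$. This completes the
induction, and so $\rho$ holds at some world of $\M$.
\end{proof}

\begin{theorem}[Upper complexity bounds]\label{thm:upper}
Satisfiability in $\AGEL(\Lambda,\Theta)$ is in \NExpTime. If all attitudes
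in $\Lambda\cup\Theta$ are stable, then it is in \ExpTime.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:static} and~\ref{lem:quasi}, it suffices to decide whether
a quasimodel exists. There are $2^{\poly(n)}$ agent types, world types and
pairs $(\tau,B)$. So the cells of a given pair $(T,W)$ can be computed, and
(Q1)--(Q4) checked, in time $2^{\poly(n)}$; here (Q3) is graph reachability.
By (A3), $T\in\F_g$ iff $T=\core_g(T)\ne\emptyset$, which can be tested by
(A4). Guessing $g$, $T$ and $W$ proves the first claim.

Now assume stability, so that \eqref{eq:stable} holds. For $H\subseteq\Psi$,
let $T_H$ be the set of all subsets of $H$. Let $W_H$ be the set of world
types $\Gamma$ such that $\Gamma^\circ\models\kappa$ whenever $G\kappa\in H$,
and whenever $A_\psi\kappa\in\Gamma$ with $\psi\in H$. For each mode $g$ and
each $H$, start from $(T,W)=(T_H,W_H)$ and repeat the following steps until
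nothing changes.
\begin{enumerate}
\item Replace $T$ with $\core_g(T)$. Abandon the run if this set is empty.
\item With respect to the current pair $(T,W)$, delete all $\tau\in T$ that
  violate (Q1). At the same time, delete all $\Gamma\in W$ that violate (Q2)
  or (Q3), or that violate (Q4) for some \emph{named} $\tau\in T$.
\end{enumerate}
The run succeeds if it is not abandoned and some remaining $\Gamma$ contains
$\rho$. We accept if some run succeeds. The total time is $2^{\poly(n)}$.

Suppose that a run succeeds with $(T,W)$. To see that this is a quasimodel,
it remains to verify (Q4) for unnamed $\tau\in T$ and $\Gamma\in W$. The type
$\Gamma$ fits $(\tau,\Gamma^\circ)$: conditions (F1) and (F3) are trivial,
and (F2) holds because $\tau\subseteq H$ and $\Gamma\in W_H$. Hence
$(\tau,\Gamma^\circ)$ is a cell in which $\Gamma$ lies.

Conversely, let $(T^*,W^*)$ be the quasimodel of a model $\M$ of $\rho$.
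Choose $g$ with $T^*\in\F_g$ and put $H=\bigcup T^*$, so that
$T^*\subseteq T_H$. If $G\kappa\in H$, or if $A_\psi\kappa\in\Gamma_x$ and
$\psi\in H$, then $[x]_a\models\kappa$ for some agent $a$. By
\eqref{eq:stable} we get $\{x\}\models\kappa$, that is,
$\Gamma_x^\circ\models\kappa$. Thus $W^*\subseteq W_H$.

The run for $g$ and $H$ maintains the inclusions $T^*\subseteq T$ and
$W^*\subseteq W$. For the first step this follows from $T^*\in\F_g$. After
that step, $T\in\F_g$, so by (A3) all named types of $T$ belong to $T^*$.
Since cells of $(T^*,W^*)$ are cells of $(T,W)$, the second step deletes
nothing from $T^*$ or $W^*$. So the run succeeds.
\end{proof}

AGEL is \ExpTime-hard already for propositional agent logic
\citep[Theorem~6]{HS23}. Together with Theorems~\ref{thm:lower}
and~\ref{thm:upper}, this gives our main result.

\begin{corollary}[Dichotomy]\label{cor:main}
Let the agent logic be a fragment of the full hybrid $\mu$-calculus that
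contains propositional logic. Then satisfiability in $\AGEL(\Lambda,\Theta)$,
with or without announcements, is \ExpTime-complete if every attitude in
$\Lambda\cup\Theta$ is stable, and \NExpTime-complete otherwise.
\end{corollary}

\section{Completeness and Bounded Models}

Let $\AGEL_I$ be the extension of AGEL by the descriptors $I\phi$ only. Our
calculus $C5I$ derives both world formulae and agent formulae. It contains
propositional reasoning and the system $C5$ of \citet{HS23}. The latter
consists of the $S5$ axioms $(K)$, $(T)$, $(4)$, $(5)$ and necessitation for
each $C_\psi$, together with
\begin{gather*}
(\bot)\ \ \phi\to C_\bot\phi\qquad\qquad
(\mathit{AM})\ \ \frac{\gamma\to\psi}{C_\psi\phi\to C_\gamma\phi}\\
(\mathit{Ind})\ \ C_{\psi\lor\gamma}(\phi\to C_\psi\phi\land C_\gamma\phi)
  \to(\phi\to C_{\psi\lor\gamma}\phi).
\end{gather*}
We add an axiom and a rule. They say that $I\phi$ is the largest group in
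which $\phi$ is common knowledge wherever it is true:
\[
(I1)\ \ \phi\to C_{I\phi}\phi\qquad\qquad
(I2)\ \ \frac{\phi\to C_\psi\phi}{\psi\to I\phi}.
\]
Reasoning about agents is supplied by a rule $(\mathit{Ag})$. It infers
$\psi$ from $\psi_1,\dots,\psi_r$, $r\ge0$, whenever $\psi$ is a \emph{global
consequence} of these premises with descriptors read as atoms. That is,
$\psi$ holds throughout every agent model throughout which the premises hold.
Any calculus for global consequence in $\LA$ can take the place of this rule.

In this section, $\Sigma$ and $\Psi$ are formed from a formula $\rho$ of
$\AGEL_I$ as before, with $I$ and $C_\psi$ as primitive operators. For
$\tau\subseteq\Psi$ and $\Gamma,\Delta\subseteq\Sigma$ we put
\[
J_\tau=\{C_\psi\phi\in\Sigma\mid\psi\in\tau\}\cup\{\phi\mid I\phi\in\tau\},
\qquad
\Gamma\approx_\tau\Delta\ \text{ iff }\ \Gamma\cap J_\tau=\Delta\cap J_\tau.
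\]

\begin{theorem}[Soundness and completeness]\label{thm:complete}
If $\LA$ has no nominals, then a world formula of $\AGEL_I$ is derivable in
$C5I$ iff it is valid.
\end{theorem}

\begin{proof}
In each model, the axioms hold everywhere and the rules preserve truth
everywhere. For $(I2)$, the premise says that every class of a $\psi$-agent
that meets $\Sem{\phi}_\M$ is contained in it, which is the conclusion. This
proves soundness.

Let $\rho$ be consistent. For $\Gamma\subseteq\Sigma$, let $\widehat\Gamma$
be the conjunction of the members of $\Gamma$ and the negations of the other
members of $\Sigma$. Define $\widehat\tau$ likewise for $\tau\subseteq\Psi$.
Put $W=\{\Gamma\mid{}\nvdash\neg\widehat\Gamma\}$ and
$T=\{\tau\mid{}\nvdash\neg\widehat\tau\}$. For $D\subseteq W$, put
$\delta_D=\bigvee_{\Gamma\in D}\widehat\Gamma$. Then $\delta_W$ and
$\bigvee_{\tau\in T}\widehat\tau$ are derivable, so $T\ne\emptyset$ by
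soundness. By $(\mathit{Ag})$, no $\neg\widehat\tau$ with $\tau\in T$ is a
global consequence of the latter disjunction. So each $\tau\in T$ is realized
in an expanded agent model whose spectrum is contained in $T$. The disjoint
union of these models has spectrum $T$. Over its reduct, define $\M$ with set
of worlds $W$, the evident valuation, and ${\sim_a}={\approx_{\tau_a}}$.

Call $\chi$ \emph{$\gamma$-invariant} if $\vdash\chi\to C_\gamma\chi$. By
$S5$ reasoning, the $\gamma$-invariant formulae are closed under Boolean
connectives and provable equivalence. The members of $J_\tau$ are
$\widehat\tau$-invariant, by $(4)$, $(I1)$ and $(\mathit{AM})$. If $D$ is a
union of $\approx_\tau$-classes of $W$, then $\vdash\delta_W$ makes
$\delta_D$ provably equivalent to a Boolean combination of members of
$J_\tau$. Hence
\begin{equation}\label{eq:inv}
\delta_D\text{ is $\widehat\tau$-invariant whenever $D$ is a union of
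$\approx_\tau$-classes of $W$.}
\end{equation}

We show by simultaneous induction that $\M,\Gamma\models\phi$ iff
$\phi\in\Gamma$, and that $a\in\Sem{\psi}_\M$ iff $\psi\in\tau_a$, for
$\phi\in\Sigma$ and $\psi\in\Psi$. Only $I$ and $C$ need attention.

If $I\phi\in\tau_a$, then $\phi$ is constant on each $\sim_a$-class by
definition. Conversely, suppose that it is constant on each class. Then
$D=\{\Gamma\in W\mid\phi\in\Gamma\}$ is a union of classes, and
$\vdash\phi\leftrightarrow\delta_D$. By \eqref{eq:inv} and $(I2)$ we obtain
$\vdash\widehat{\tau_a}\to I\phi$, so $I\phi\in\tau_a$.

If $C_\psi\phi\in\Gamma$, then this formula is preserved along $\psi$-paths,
and $(T)$ shows that it is true at $\Gamma$. For the converse we use the
familiar argument with reachable sets \citep{FHMV95}. Let $D$ be the set of
worlds reachable from $\Gamma$ by $\psi$-paths, and suppose that they all
contain $\phi$. Then $\vdash\delta_D\to\phi$. By \eqref{eq:inv}, $\delta_D$
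is $\widehat\tau$-invariant whenever $\psi\in\tau\in T$. By $(\bot)$,
necessitation and $(\mathit{Ind})$, it is invariant for the disjunction of
these $\widehat\tau$. Since $\psi$ provably implies this disjunction,
$(\mathit{AM})$ makes $\delta_D$ $\psi$-invariant. Hence
$\vdash\widehat\Gamma\to C_\psi\phi$, so $C_\psi\phi\in\Gamma$.

Some $\Gamma\in W$ contains $\rho$, so $\rho$ is satisfiable.
\end{proof}

\begin{remark}
Nominals cannot simply be admitted in Theorem~\ref{thm:complete}. For a
nominal $o$, the formula
$(p\to C_{o\land q}\,p)\lor(p\to C_{o\land\neg q}\,p)$ is valid, because one
of the two groups is empty. It is not derivable, since the calculus stays
sound over disjoint unions of two agent models, where both groups can be
inhabited. This also affects Example~15 of \citet{HS23}, which attributes the
filtered model property to $\mathcal{ALCO}$. That property would require a
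single agent model realizing both $o\land q$ and $o\land\neg q$.
\end{remark}

Nominals are allowed again in the last theorem. It bounds the number of
worlds only, since the agent logic need not have the finite model property.

\begin{theorem}[Bounded models]\label{thm:bounded}\mbox{}
\begin{enumerate}
\item Every satisfiable formula of $\AGEL(\Lambda,\Theta)$ of length $n$ with
  $h$ nominals has a model with $2^{O(n(h+1))}$ worlds.
\item If a formula of $\AGEL_I$ of length $n$ has a model, then it has one
  with the same agent model and at most $2^n$ worlds.
\item There are satisfiable AGEL formulae of length $O(n)$, over
  propositional agent logic, all of whose models have at least $2^n$ worlds.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:static} and~\ref{lem:quasi}.

For the second, we filtrate a given model. The new worlds are the sets
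$\Gamma_x=\{\phi\in\Sigma\mid\M,x\models\phi\}$, and the new relation of $a$
is $\approx_{\tau_a}$, where $\tau_a$ is the type of $a$ in $\M$. The
formulae in $\Sigma\cup\Psi$ keep their truth values, by simultaneous
induction. True instances of $I\phi$ and $C_\psi\phi$ stay true by the
definition of $\approx_{\tau_a}$. False instances stay false because
$x\sim_a y$ implies $\Gamma_x\approx_{\tau_a}\Gamma_y$, so that witnessing
pairs and paths are preserved.

For the third, read $\vec p$ and $\vec r$ as $n$-bit numbers. Using
additional atoms for carry bits, a propositional formula $\mathit{inc}$ of
length $O(n)$ expresses $r=p+1\bmod 2^n$. For agent atoms $f,f'$, consider
\[\textstyle
C_\top\Bigl(P_f\,\mathit{inc}\land P_{f'}\bigwedge_i(p_i\leftrightarrow r_i)
\land\bigwedge_{i,b}\bigl((p_i^b\to C_fp_i^b)\land
(r_i^b\to C_{f'}r_i^b)\bigr)\Bigr).
\]
This formula holds on the set of all pairs $(p,r)$, with carry bits computed
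from $p$, an $f$-agent who sees only $p$, and an $f'$-agent who sees only
$r$. In any model of it, a reachable world with $p$-value $u$ leads to one
with $r$-value $u+1\bmod 2^n$, and then to one with that $p$-value. So all
$2^n$ values occur.
\end{proof}

\section{Conclusions}

The \ExpTime bound for common knowledge of abstract groups survives the
addition of public announcements and of all stable attitudes, including the
group descriptions $I\phi$, over agent logics up to the full hybrid
$\mu$-calculus. Unless $\ExpTime=\NExpTime$, no further attitude can be
admitted, since each of them makes satisfiability \NExpTime-complete. In all
cases, exponentially many worlds suffice. Our axiomatization covers only the
extension by $I$ without nominals, and we leave open its extension to
nominals, announcements and other attitudes. We have also not treated groups
selected by what their members know at the current world only.

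\appendix
\section{Details and Full Proofs}

\subsection*{Proof of Lemma~\ref{lem:static}}

For a static formula $\delta$, we define a translation $t_\delta$. It fixes
atoms and nominals, and it commutes with the Boolean connectives and the
operators of $\LA$. For $\kappa=\alpha(\vec\phi)$, put
$t_\delta\kappa=K\neg\delta\lor\kappa'$, where $\kappa'$ arises from $\alpha$
by replacing each $K\beta$ with $K(\delta\to\beta(t_\delta\vec\phi))$. The
remaining clauses are
\begin{align*}
t_\delta(G\kappa)&=G\,t_\delta\kappa,&
t_\delta(C_\psi\phi)&=C^\delta_{t_\delta\psi}\,t_\delta\phi,\\
t_\delta(A_\psi\kappa)&=A_{t_\delta\psi}\,t_\delta\kappa,&
t_\delta([!\chi]\phi)&=t_\delta\chi\to t_{\delta\land t_\delta\chi}\phi.
\end{align*}
We claim that whenever $D=\Sem{\delta}_\M$ is nonempty,
\[
\Sem{\phi}_{\M|D}=D\cap\Sem{t_\delta\phi}_\M\qquad\text{and}\qquad
\Sem{\psi}_{\M|D}=\Sem{t_\delta\psi}_\M.
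\]
We argue by simultaneous induction on $\phi$ and $\psi$, for all $\delta$. By
construction, a set $Y$ of worlds satisfies $t_\delta\kappa$ iff either
$Y\cap D=\emptyset$, or the set of value tuples of $t_\delta\vec\phi$ on
$Y\cap D$ satisfies $\alpha$. The classes in $\M|D$ are the nonempty sets
$[x]_a\cap D$, so the cases for $G$ and $A$ follow. The $\psi$-paths in
$\M|D$ are the $t_\delta\psi$-paths of $\delta$-worlds in $\M$, which gives
the case for $C$. For announcements, the inductive hypothesis gives
$\Sem{\chi}_{\M|D}=\Sem{\delta\land t_\delta\chi}_\M$. At worlds of $D$
outside this set both formulae are true, and at worlds inside it we apply the
inductive hypothesis to $\phi$. The other cases are immediate.

Let $\rho$ be the image of the input under $t_\top$. Each occurrence of a
subformula is translated once, for one $\delta$. With sharing, each symbol of
the input contributes a bounded number of new nodes. This gives the bounds on
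time and size.

Finally, let $\alpha$ be stable, $Y\models t_\delta\kappa$ and $y\in Y$. If
$y\notin D$, then $\{y\}\models K\neg\delta$. Otherwise, the value tuples on
$Y\cap D$ form a set that satisfies $\alpha$ and contains the tuple at $y$,
so $\{y\}\models\kappa'$ by stability. This proves \eqref{eq:stable}.\qed

\subsection*{Proof of Lemma~\ref{lem:spectra}}

We use two known results.
\begin{itemize}
\item Let $\theta$ be a closed $\mu$-calculus formula in negation normal form
  with distinct bound variables. Its \emph{evaluation game} on a structure is
  a parity game on positions $(b,\chi)$, where $b$ is an element and $\chi$ a
  subformula. Eve moves at disjunctions and diamonds, and Adam at
  conjunctions and boxes. Priorities depend only on $\chi$ and are
  $O(|\theta|)$. Eve wins an infinite play if its largest recurring priority
  is even. She wins from $(b,\theta)$ iff $b$ satisfies $\theta$. In every
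  parity game she has a single positional strategy that wins from all her
  winning positions \citep{EJ91,Wilke01}. Converse programs are here just
  further relations.
\item A two-way alternating parity tree automaton can be converted into an
  equivalent nondeterministic parity tree automaton, with a number of states
  exponential, and a number of priorities polynomial, in the original number
  of states and the branching degree \citep{Vardi98}. Hence emptiness is
  decidable in time $2^{\poly(n)}$ if the numbers of states and priorities
  and the branching degree are $\poly(n)$, and the alphabet and transition
  table have size $2^{\poly(n)}$.
\end{itemize}

Treat descriptors as atoms. For $\psi\in\Psi$, let $q_\psi$ be a fresh atom,
except that $q_o=o$ for nominals. Let $\theta$ be
$\bigwedge_{\psi\in\Psi}(q_\psi\leftrightarrow\psi)$, brought into the above
normal form. A \emph{label} is a set of atoms and nominals of $\theta$. Its
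\emph{type} consists of those $\psi$ for which it contains $q_\psi$. A
\emph{structure} is a nonempty Kripke structure in which nominals are
treated as ordinary atoms, and $\ell(b)$ denotes the label of an element $b$.
A label containing a nominal, and an element with such a label, are called
\emph{named}.

\paragraph*{Modes}
A \emph{mode} is a triple $g=(N,U,E)$ as follows.
\begin{itemize}
\item $N$ is a set of named labels, and each nominal in $O$ belongs to
  exactly one of them.
\item $U$ is a set of pairs $(\lambda,\chi)$, with $\lambda\in N$ and $\chi$
  a subformula of $\theta$, that contains $N\times\{\theta\}$.
\item $E$ is a set of directed edges on $U$, weighted with priorities, such
  that the largest weight on every closed walk is even. Parallel edges with
  different weights are allowed.
\end{itemize}
A mode has a description of polynomial length, and the conditions can be
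checked in polynomial time. So all modes can be listed in time
$2^{\poly(n)}$.

The \emph{cut game} from $(b,\chi)$ is played like the evaluation game, but
it stops as soon as, after at least one move, it reaches a position
$(b',\chi')$ with $b'$ named. Eve wins a stopped play iff
$(\ell(b'),\chi')\in U$ and, if $b$ is named, $E$ has an edge from
$(\ell(b),\chi)$ to $(\ell(b'),\chi')$ weighted with the largest priority of
the play. Plays that are not stopped are decided as usual.

A \emph{$g$-structure} is a structure whose named labels all lie in $N$, and
in which Eve wins the cut games from all $(b,\theta)$ and from all $(b,\chi)$
with $(\ell(b),\chi)\in U$. It is \emph{full} if every label in $N$ occurs.
Let $\F_g$ consist of the sets of types of full $g$-structures. Disjoint
unions of $g$-structures are $g$-structures, and the named types of a full
one are the types of the labels in $N$. This proves (A3).

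\paragraph*{Proof of (A1)}
In an expanded agent model, interpret each $q_\psi$ by the extension of
$\psi$, so that $\theta$ holds everywhere. Let $N$ be the set of named labels
that occur. Each of them belongs to a unique element, with which we identify
it. Let $U$ be the set of Eve's winning positions at named elements, and let
$\sigma$ be a positional strategy that wins from all her winning positions.
Let $E$ record the endpoints and the largest priority of each stopped play
that starts in $U$ and follows $\sigma$. A closed walk with odd largest
weight would yield, by repetition, a losing infinite play that follows
$\sigma$. So $g=(N,U,E)$ is a mode, and $\sigma$ shows that the model is a
full $g$-structure.

\paragraph*{Proof of (A2)}
Let $\St$ be the disjoint union of infinitely many copies of a full
$g$-structure whose set of types is $T$. Identify named elements with equal
labels, and take as edges the images of the edges of $\St$. In the quotient,
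each nominal holds exactly once, and each unnamed label that occurs does so
infinitely often. It suffices to show that $\theta$ holds everywhere in the
quotient, since then the type of each agent is the type of its label.

Eve divides a play from $(a,\theta)$ into segments, starting a new one at
each position with a named element. She lifts each segment to a play of a cut
game in $\St$, in which she follows a winning strategy. This is possible at
unnamed elements because they have a unique preimage, so all their incident
edges lift. If a segment starts at a named element with a box formula, she
waits for Adam's move and chooses a preimage at which his edge is present. If
it starts at a named element with another formula, she chooses any preimage.
Each completed segment ends in $U$, so she has a winning strategy for the
next one.

If there is a last segment, then she wins it, and hence the play. Otherwise,
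the segments after the first trace an infinite walk in $E$. The largest
recurring priority of the play is the largest recurring weight of this walk.
It is therefore the largest weight on some closed walk, and so it is even.

\paragraph*{Proof of (A4)}
Call a label \emph{good} if it occurs in some $g$-structure whose types all
lie in $T$. By closure under disjoint unions, $\core_g(T)$ is the set of
types of good labels if all labels in $N$ are good, and it is empty
otherwise. So it suffices to test whether a given label $\lambda$ is good.

The cut games on a structure $\St$ form one parity game on $\St\times Q$,
where $Q$ is a set of polynomially many control states. A control state
records the current subformula, the starting point in $U$ if there is one,
the largest priority so far, and whether a move has been made.

Suppose that $\St$ witnesses that $\lambda$ is good, and fix a positional
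strategy that wins from all of Eve's winning positions in this game. Unravel
$\St$ into a tree, starting from an element labelled $\lambda$. A copy of $b$
receives one child for each $z\in Q$ such that the strategy follows an edge
at $(b,z)$. The child is a copy of the element reached, attached by the same
program in the same direction. The projection to $\St$ preserves labels and
edges. So Adam's moves in the tree project to moves in $\St$, and Eve can
copy her strategy using the designated children. Thus the tree is a
$g$-structure with root label $\lambda$, types in $T$, and branching degree
at most $|Q|$.

Encode such trees as $|Q|$-ary trees. A letter is either padding or a label
together with the program, possibly converse, that leads from the parent. The
alphabet admits only labels whose type is in $T$ and which, if named, belong
to $N$. A two-way alternating parity automaton checks the root label, visits
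all nodes reachable without padding, and at each of them starts the required
cut games. It plays these using the states in $Q$ and polynomially many
auxiliary states for reading programs. Its language is nonempty iff $\lambda$
is good. It has polynomially many states, independently of $T$, and a
transition table of size $2^{\poly(n)}$. So emptiness can be tested in time
$2^{\poly(n)}$.\qed

\end{document}
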